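# On the Convergence Speed of a Second-order Recurrence Formula without Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

In [7], Nakagawa, Takei and Hara studied the recurrence formula $z_i^{N+1}=z_i^N-z_i^N\sum_jq_{ij}z_j^N$, which models the slow convergence of the Arimoto-Blahut algorithm. They proved $Nz_i^N\to1$ when $(q_{ij})$ is a stochastic matrix whose diagonal entries exceed $1/2$. We ask how slowly an orbit can converge to zero when the diagonal condition is removed. For three variables, the optimal bound is
$$O\left(\frac1{\log N\cdot\log\log N\cdot\log\log\log N\cdots}\right),$$
where the product contains every iterated logarithm that exceeds $1$. Only the cyclic permutation matrices attain this bound, and they attain it along a subsequence of times. For eight variables there is no bound: one explicit matrix has, for each prescribed rate, an orbit that converges to zero but not at that rate. These slow speeds require a zero diagonal entry and a nonsymmetric pattern of zeros. We realize them by simultaneous Arimoto-Blahut iterations on interference channels, with suitable initial distributions.

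## 1 Introduction

In [6], the slow convergence of the Arimoto-Blahut algorithm was modeled by a second-order recurrence formula. In [7], this formula was studied for a general stochastic matrix $Q=(q_{ij})$, and convergence of the order $1/N$ was proved under the condition $q_{ii}>1/2$. Weakening the assumptions was left as a problem.

Here we drop the diagonal condition altogether and ask the following question. *If an orbit with $h$ variables converges to zero, how slow can the convergence be?*

For $h=3$ the answer is the reciprocal of the product of all the iterated logarithms of $N$ (Theorems 1 and 2). For $h\ge8$ no rate is valid for all such orbits, even for one fixed matrix with rational entries (Theorem 3). For $h\ge9$ this matrix can be taken regular, so that it satisfies every assumption of [7] except diagonal dominance. The idea for Theorem 3 is to run two cyclic systems on very different time scales. The phases of the faster system at the switching times of the slower one can then be prescribed freely.

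These are theorems about the recurrence formula, and we do not assert such speeds for a single-user channel. Section 6 shows that they do occur when several interfering users run the algorithm at the same time. We do not determine the slowest speed for $4\le h\le7$.

## 2 Arimoto-Blahut algorithm and the recurrence formula

### 2.1 The algorithm and type-II indices

For a channel matrix $\Phi$ with rows $P^i$, the Arimoto-Blahut algorithm [2], [4] is
$$\lambda_i^{N+1}=\frac{\lambda_i^N\exp D(P^i\|\lambda^N\Phi)}{\sum_j\lambda_j^N\exp D(P^j\|\lambda^N\Phi)},\tag{1}$$
where $D$ is the Kullback-Leibler divergence. Let $\lambda^*$ achieve the capacity. An index $i$ is of *type-II* if $\lambda_i^*=0$ while $D(P^i\|\lambda^*\Phi)$ equals the capacity. In [6], [7], the type-II coordinates are described by $\mu_i^{N+1}=\mu_i^N+\mu_i^N\sum_jr_{ij}\mu_j^N$, which comes from the Taylor expansion of (1).

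### 2.2 Canonical form

After a rescaling of the variables, the formula becomes
$$z_i^{N+1}=z_i^N(1-w_i^N),\qquad w_i^N\equiv\sum_{j=1}^hq_{ij}z_j^N,\qquad 0<z_i^0\le\frac12,\tag{2}$$
where each row $\mathbf q_i$ of $Q$ is a probability vector. If $Q$ is any regular (that is, invertible) stochastic matrix, then $(r_{ij})=-Q$ satisfies assumptions (i)–(iii) of [7]. The remaining assumption (iv) is $q_{ii}>1/2$.

We write $\overline Z^N\equiv\max_iz_i^N$, and $\mathbf e_i$ for the $i$th unit vector. We call a $3\times3$ matrix *cyclic* if, after renumbering, its rows are $\mathbf e_2,\mathbf e_3,\mathbf e_1$.

### 2.3 Related Works

The differential equation corresponding to the cyclic matrix is $\dot a=-ab,\ \dot b=-bc,\ \dot c=-ca$. Ben-Naim and Krapivsky [3] studied it as a cyclic trapping reaction, with emphasis on fluctuations in finite populations. The picture of three species that dominate in turn for ever longer periods belongs to that work and to May and Leonard [5]. Lemma 9 below is a version of the May-Leonard cycle, and the product function in Lemma 8 is adapted from the standard analysis of that cycle. The interpolation by line segments in Section 5.3 is taken from [7].

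For a different process, fictitious play, arbitrarily slow polynomial rates were recently obtained in [1]. We know of no earlier determination of the slowest speed of (2), and of no earlier example of arbitrarily slow convergence for (2).

## 3 Recurrence formulas without diagonal dominance

### 3.1 Statement of the theorems

Define $\Lambda(x)=1$ for $x\le e$ and $\Lambda(x)=(\log x)\Lambda(\log x)$ for $x>e$. Thus $\Lambda(x)$ is the product of those iterated logarithms of $x$ that exceed $1$. Our aim is to prove three theorems.

**Theorem 1.** *Let $h\le3$, and let an orbit of (2) satisfy $\overline Z^N\to0$. Then $\overline Z^N=O(1/\Lambda(N))$. If $Q$ is not cyclic, then $\overline Z^N=O((\log N)^{-1-\beta})$ for some $\beta>0$.*

**Theorem 2.** *Let $Q$ be cyclic, and let $z_1^0,z_2^0,z_3^0$ be not all equal. Then $\overline Z^N\to0$, and*
$$\liminf_{N\to\infty}\frac N{\log N}\,\overline Z^N=1,\qquad 0<\limsup_{N\to\infty}\Lambda(N)\,\overline Z^N<\infty.\tag{3}$$

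**Theorem 3.** *For every $h\ge8$ there is a rational stochastic $h\times h$ matrix $Q$, regular if $h\ge9$, with the following properties for every positive sequence $\varepsilon_N\to0$.*

*(a) Some orbit of (2) satisfies $\overline Z^N\to0$ and $\limsup_N\overline Z^N/\varepsilon_N=\infty$.*

*(b) For the block diagonal matrix $Q\oplus Q$, some orbit satisfies $\overline Z^N\to0$ and $\overline Z^N\ge\varepsilon_N$ for all large $N$.*

### 3.2 Basic estimates

For the application in Section 6, we work with the more general formula
$$z_i^{N+1}=z_i^N\exp\{-\theta(z_i^N,w_i^N)\,w_i^N\}.\tag{4}$$
Here $\theta$ is continuous on $[0,1/2]^2$, $1/2\le\theta\le2$, and $\theta(z,w)=1+O(z+w)$. Formula (2) is the case $\theta=-w^{-1}\log(1-w)$. Only Lemmas 4 and 8 are restricted to (2).

The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Put
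$$u_i^N\equiv\sum_{l<N}z_i^l,\qquad W_i^N\equiv\sum_{l<N}w_i^l=\sum_jq_{ij}u_j^N.$$
Each $z_i^N$ is positive and decreasing, and
$$Nz_i^N\le u_i^N,\qquad z_i^0e^{-2W_i^N}\le z_i^N\le z_i^0e^{-W_i^N/2}.\tag{5}$$
In particular, $z_i^N\to0$ if and only if $W_i^N\to\infty$. If $z_i^N\to0$ and $w_i^N\to0$, then
$$\log(1/z_i^N)=(1+o(1))W_i^N.\tag{6}$$
Comparison with an integral gives, for every $c>0$,
$$\sum_Nz_i^Ne^{-cu_i^N}\le e^{c/2}/c.\tag{7}$$

**Lemma 1.** *For $N\ge1$ we have $\overline Z^N\ge c/N$. If $w_i^N\ge\kappa z_i^N$ for all $N$, where $\kappa>0$, then $z_i^N\le2/(\kappa N)$.*

**Proof:** From $\overline Z^{N+1}\ge\overline Z^Ne^{-2\overline Z^N}$ we get $1/\overline Z^{N+1}\le1/\overline Z^N+4$. Under the second hypothesis, $1/z_i^{N+1}\ge1/z_i^N+\kappa/2$. ∎

**Lemma 2.** *Let $z_i^N\to0$. Suppose that $q_{ii}>0$, or that $q_{ji}>0$ for every $j$ with $q_{ij}>0$. Then $z_i^N=O(1/N)$.*

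**Proof:** The first case follows from Lemma 1. In the second, put $p=\min\{q_{ji}:q_{ij}>0\}$. Then $w_i^{N+1}\le w_i^Ne^{-pz_i^N/2}$, so
$$w_i^N-w_i^{N+1}\ge\frac p4z_i^Nw_i^N\ge\frac p8\left(z_i^N-z_i^{N+1}\right).$$
Summing from $N$ to infinity gives $w_i^N\ge(p/8)z_i^N$, and Lemma 1 applies. ∎

Thus, if the diagonal is positive or the pattern of zeros is symmetric, every orbit tending to zero has $\overline Z^N\asymp1/N$.

**Lemma 3.** *For $x,y\ge e$, $\ |\log\Lambda(x)-\log\Lambda(y)|\le3|\log\log x-\log\log y|$. In particular, $\Lambda(N)=(\log N)^{1+o(1)}$.*

**Proof:** With $s=\log\log x$, we have $\log\Lambda(x)=s+\log^+s+\log^+\log^+s+\cdots$. This function of $s$ is continuous and piecewise smooth, with derivative at most $1+1+e^{-1}+e^{-e}+\cdots<3$. Taking $y=e$ gives $\Lambda(x)\le(\log x)^3$. Hence $\log N\le\Lambda(N)\le(\log N)(\log\log N)^3$ for large $N$. ∎

## 4 Convergence speed for three variables

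### 4.1 Matrices that are not cyclic

**Lemma 4.** *Let $h=3$ and let $Q$ be not cyclic. If an orbit of (2) tends to zero, then $\overline Z^N=O((\log N)^{-1-\beta})$ for some $\beta>0$.*

**Proof:** By symmetry it suffices to bound $z_1^N$. We often omit the superscript $N$. For (2) we have $z_i\le e^{-W_i}$.

By Lemma 2 and renumbering, we may assume $q_{11}=0$, $q_{12}>0$ and $q_{21}=0$. Then (5) for $i=2$ gives
$$\log N\le C+3u_2+2q_{23}u_3.\tag{8}$$
If $q_{23}u_3=O(W_1)$, it follows that $W_1\ge c\log N$, and so $z_1=O(N^{-c})$. This covers the cases $q_{23}=0$ and $q_{13}>0$.

Hence assume $q_{23}>0$ and $\mathbf q_1=\mathbf e_2$, so that $W_1=u_2\to\infty$. It is enough to prove
$$u_3=O\left(e^{(1-\beta)u_2}\right)\quad\text{for some }0<\beta<1.\tag{9}$$
Indeed, (8) and (9) give $z_1\le e^{-u_2}=O((\log N)^{-1/(1-\beta)})$.

*Case 1: $q_{31}=0$.* With $d=q_{22}-q_{32}$, direct calculation gives
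$$w_2-w_3=d(z_2-z_3),\qquad z_3^{N+1}-z_2^{N+1}=(z_3-z_2)(1-q_{22}z_2-q_{33}z_3).$$
If $z_3^0\le z_2^0$, then $z_3\le z_2$ at all times, and (9) holds. Otherwise $z_3>z_2$ at all times. If then $d\ge0$, the ratio $z_2/z_3$ is nondecreasing, so $u_3=O(u_2)$ and (9) holds. If $d<0$, the ratio decreases, so $w_2-w_3\ge cz_3$ and $z_2\le z_3e^{-cu_3}$. By (7), $u_2$ is bounded, a contradiction.

*Case 2: $q_{31}>0$.* By (6), for every $\epsilon>0$ we have $1\le Cz_1e^{(1+\epsilon)u_2}$. Therefore
$$z_3e^{q_{33}u_3}\le Cz_1e^{-q_{31}u_1}e^{(1+\epsilon-q_{32})u_2}.\tag{10}$$
Summing and using (7), we get
$$\sum_{l<N}z_3^le^{q_{33}u_3^l}\le Ce^{(1+\epsilon-q_{32})u_2^N}.\tag{11}$$
If $q_{32}>0$, this gives (9). If $q_{33}>0$, the left side of (11) is at least $c(e^{q_{33}u_3^N}-1)$, so $u_3=O(u_2)$.

There remains the case $\mathbf q_3=\mathbf e_1$. Here $q_{22}>0$, since $Q$ is not cyclic. The argument just given, with the indices $(3,1,2)$ in place of $(1,2,3)$, shows $u_2=O(u_1)$. Choose $0<\beta<1$ with $u_1/2\ge2\beta u_2$, and take $\epsilon=\beta$ in (10). Then $z_3\le Cz_1e^{-u_1/2}e^{(1-\beta)u_2}$, and summation gives (9). ∎

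### 4.2 The times at which the largest variable changes

In the rest of Section 4, $Q$ is cyclic and indices are read modulo $3$, so that $w_n=z_{n+1}$. Fix $\delta>0$, sufficiently small in terms of $\theta$. We call a time $M$ a *handover to $n$* if
$$z_n^M\le\delta,\qquad \tfrac12z_n^M\le z_{n-1}^M\le z_n^M,\qquad z_{n+1}^M\le\delta z_n^M.$$

**Lemma 5.** *Let $M$ be a handover to $n$, and let $M'$ be the first $N>M$ with $z_n^N\le z_{n+1}^N$. Then $M'$ is finite and is a handover to $n+1$. Put $a=z_n^M$, $a'=z_{n+1}^{M'}$ and $\eta=a+a'/a$. With constants depending only on $\theta$:*

*(a) $a'\le z_{n+1}^M\le Ca'$.*

*(b) $\log(a/\overline Z^N)=(1+O(\eta))a'(N-M)+O(\eta)$ for $M\le N\le M'$.*

*(c) $\log(a/z_{n-1}^{M'})=(1+O(\eta))\,a/a'$.*

*(d) $z_{n-1}^N\le\exp\{-ca\min(N-M,\,1/a')\}$ for all $N\ge M$.*

**Proof:** Shift time so that $M=0$. Write $x=z_n$, $y=z_{n+1}$, $v=z_{n-1}$, $b=y^0$ and $r=a/b\ge1/\delta$. Put $L=\lfloor1/(4b)\rfloor$ and $L'=\lceil r/b\rceil$.

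Since $y^N\le b$, we have the first inequality below. It gives $x^N>a/2$ for $N\le L$, and hence the second:
$$x^N\ge ae^{-2bN},\qquad v^N\le ae^{-a\min(N,L)/4}.\tag{12}$$
As $aL/4\ge r/20$, we obtain for $N\le L'$
$$\sum_{N\le l<L'}v^l\le5e^{-aN/4}+2r^2e^{-r/20}\le5e^{-aN/4}+1/r.\tag{13}$$
Thus $y^N\ge e^{-12}b$ for $N\le L'$, and
$$x^{L'}\le a\exp(-e^{-12}r/2)<e^{-12}b.$$
So $L<M'\le L'$ and (a) holds. Now (12) gives (d), and (13) gives
$$y^N=a'\left(1+O(e^{-aN/4}+\eta)\right),\qquad0\le N\le M'.\tag{14}$$

For $N\le L$, (12) shows $v^N\le x^N$. For $N\ge L$, it shows $v^N\le ae^{-r/20}\le\delta a'$. Also
$$a'\ge x^{M'}\ge e^{-2b}x^{M'-1}\ge e^{-2b}a'.$$
Hence $M'$ is a handover, $\overline Z^N=x^N$ for $N<M'$, and $\overline Z^{M'}=(1+O(\eta))x^{M'}$. Since $\log(a/x^N)=(1+O(a))\sum_{l<N}y^l$, (b) follows from (14).

Finally, sum $x^N-x^{N+1}=(1+O(a))x^Ny^N$ over $N<M'$. By (14) and $\sum x^Ne^{-aN/4}\le5$,
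$$a=(1+O(\eta))\,a'\sum_{N<M'}x^N+O(a').$$
Since $\log(a/v^{M'})=(1+O(a))\sum_{N<M'}x^N+O(1)$, we obtain (c). ∎

Suppose an orbit has a handover $N_0$, which after a cyclic renumbering is a handover to $0$. Lemma 5 produces handovers $N_0<N_1<\cdots$, where $N_n$ is a handover to $n$. Define
$$T_n\equiv1/z_n^{N_n},\qquad\rho_n\equiv T_{n+1}/T_n\ge1/\delta,\qquad\eta_n\equiv1/T_n+1/\rho_n.$$

**Lemma 6.** *For $n\ge0$, with constants depending only on $\theta$,*
$$\log(T_{n+2}/T_n)=(1+O(\eta_n))\rho_n,\tag{15}$$
$$N_{n+1}-N_n=(1+O(\eta_n))T_{n+1}\log\rho_n,\tag{16}$$
$$T_n\le3T_0(\log T_{n+1})^{3/2},\tag{17}$$
$$T_{n+1}\le N_{n+1}-N_0\le CT_{n+1}\log T_{n+1}.\tag{18}$$

**Proof:** Lemma 5(a) at the handover $N_{n+1}$ gives $z_{n-1}^{N_{n+1}}\asymp1/T_{n+2}$. So Lemma 5(c) gives (15). Lemma 5(b) at $N=N_{n+1}$ gives (16), and summing (16) gives (18).

By (15) and the smallness of $\delta$, we have $\log\rho_{n+1}\ge\rho_n/2\ge3\log\rho_n$. Hence, for $n\ge1$,
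$$T_n=T_0\rho_0\cdots\rho_{n-1}\le T_0\rho_{n-1}^{3/2}\le T_0(2\log\rho_n)^{3/2}.$$
This gives (17), which is trivial for $n=0$. ∎

### 4.3 Convergence speed of the order $1/\Lambda(N)$

**Lemma 7.** *Every orbit that has a handover tends to zero and satisfies (3).*

**Proof:** We have $\overline Z^{N_n}=1/T_n\le\delta^{n+1}$. By (15)–(18), as $n\to\infty$,
$$\log T_{n+2}=\left(1+O(1/T_n)\right)\frac{T_{n+1}}{T_n},\qquad N_n\sim T_n\log T_n.\tag{19}$$
Also $\log\rho_n\le2T_n/T_{n-1}$ by (15), so $\eta_n\log\rho_n\to0$. Thus Lemma 5(b) and (16) give
$$\overline Z^N\sim T_n^{-1}e^{-(N-N_n)/T_{n+1}}\quad\text{uniformly for }N_n\le N\le N_{n+1}.\tag{20}$$

By (19), $N\overline Z^N/\log N\to1$ along $N=N_n$. The function $\log(N/\log N)-N/T_{n+1}$ is concave for large $N$, so its minimum on $[N_n,N_{n+1}]$ is at an endpoint. Together with (20), this proves the first assertion of (3).

Next put $\gamma_n=\Lambda(T_{n+1})/T_n$. The definition of $\Lambda$ gives
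$$\frac{\gamma_{n+1}}{\gamma_n}=\frac{T_n\log T_{n+2}}{T_{n+1}}\cdot\frac{\Lambda(\log T_{n+2})}{\Lambda(T_{n+1})}.$$
By (19), Lemma 3 and (17),
$$\left|\log\frac{\gamma_{n+1}}{\gamma_n}\right|=O\left(\frac1{T_n}+\frac{\log T_n}{\log T_{n+1}}\right)=O\left(T_n^{-1/2}\right).$$
The right side is summable, so $\gamma_n$ tends to some $\gamma\in(0,\infty)$.

For $N_n\le N\le N_{n+1}$ we have $\Lambda(N)\overline Z^N\le\Lambda(N_{n+1})/T_n$, which tends to $\gamma$ by Lemma 3. At $N=\lfloor T_{n+1}/\log T_{n+1}\rfloor$ we have $\overline Z^N\sim1/T_n$ by (20), and $\Lambda(N)\sim\Lambda(T_{n+1})$ by Lemma 3. So the upper limit in (3) equals $\gamma$. ∎

**Lemma 8.** *For (2) with the cyclic matrix, every orbit whose initial coordinates are not all equal has a handover.*

**Proof:** First, the orbit tends to zero. If $z_i$ had a positive limit, then by (5), $z_{i-1}$ would be summable. Then $z_{i-2}=z_{i+1}$ would have a positive limit, which forces $z_i\to0$. It follows from (5) that every series $\sum_Nz_i^N$ diverges.

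Put $S=z_1+z_2+z_3$, $E=z_1z_2+z_2z_3+z_3z_1$ and $G=z_1z_2z_3/S^3$. One step replaces $S$ by $S-E$. By the inequality of arithmetic and geometric means and $E\le S^2/3$, one step multiplies $G$ by at most
$$\left(\frac{1-S/3}{1-E/S}\right)^3\le\left\{1-S\left(\frac13-\frac E{S^2}\right)\right\}^3.$$
So $G$ never exceeds its initial value, which is less than $1/27$. By compactness of the simplex, $1/3-E/S^2\ge c$ at all times. Hence $G\to0$, and therefore
$$\min_iz_i^N/\overline Z^N\to0.\tag{21}$$

Suppose one variable $z_i$ is maximal at all large times. Each step then multiplies $z_{i-1}/z_{i+1}$ by at most $1-(z_i-z_{i-1})$. This ratio is thus bounded, so $z_{i-1}=o(z_i)$ by (21). The same multiplier now shows that $z_{i-1}/z_{i+1}\to0$. Consequently each late step multiplies $z_i/z_{i+1}$ by at most $1-z_{i+1}/2$. Hence $z_i/z_{i+1}\to0$, a contradiction.

So there are arbitrarily large $M$ for which some $z_i$ is maximal at time $M-1$ but not at time $M$. By (2),
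$$z_{i-1}^M\le z_i^M<z_{i+1}^M,\qquad z_i^M\ge z_i^{M-1}/2\ge z_{i+1}^M/2.$$
By (21), such an $M$ is a handover to $i+1$ once it is large. ∎

**Proof of Theorems 1 and 2:** Theorem 2 follows from Lemmas 7 and 8. For Theorem 1, the case $h<3$ reduces to $h=3$ by adding an identity block. If $Q$ is not cyclic, use Lemmas 3 and 4. If $Q$ is cyclic, use Theorem 2, unless the three coordinates are equal. In that last case $w_i=z_i$, and Lemma 1 applies. ∎

## 5 Arbitrarily slow convergence for eight variables

### 5.1 Definition of the matrix

Put $\alpha=1/50$. The first seven rows are
$$\mathbf q_1=\mathbf e_2,\qquad\mathbf q_2=\mathbf e_3,\qquad\mathbf q_3=\mathbf e_1,$$
$$\mathbf q_4=\alpha\mathbf e_4+(1-\alpha)\mathbf e_5,\quad\mathbf q_5=\alpha\mathbf e_5+(1-\alpha)\mathbf e_6,\quad\mathbf q_6=\alpha\mathbf e_6+(1-\alpha)\mathbf e_4,$$
$$\mathbf q_7=\tfrac14(\mathbf q_1+\mathbf q_2+\mathbf q_4+\mathbf e_7).$$
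For $h=8$ we take $\mathbf q_8=\mathbf e_7$. For $h\ge9$ we take
$$\mathbf q_8=\tfrac1{32}\mathbf e_7+\tfrac{31}{32}\mathbf e_9,\qquad\mathbf q_9=\mathbf e_8,\qquad\mathbf q_i=\mathbf e_i\quad(i>9).$$
The matrix for $h\ge9$ is block triangular with regular diagonal blocks, so it is regular.

The blocks $\{1,2,3\}$ and $\{4,5,6\}$ evolve independently of all other variables. Their relative phases will decide whether $\sum_Nz_7^N$ converges, and this in turn decides whether $z_8^N\to0$.

### 5.2 The block $\{4,5,6\}$

Write $y_1,y_2,y_3$ for $z_4,z_5,z_6$, with indices modulo $3$. By Lemma 1 applied to this block,
$$\max_ky_k^N\asymp1/N,\qquad y_k^N\le100/N.\tag{22}$$

**Lemma 9.** *There are arbitrarily small initial values of this block, and integers $M_k\to\infty$, such that*
$$y_k^{M_k}\asymp1/M_k,\qquad y_{k+1}^{M_k}\asymp1/M_{k+1},\qquad\log M_{k+1}/\log M_k\to48.$$

**Proof:** Write $x=y_k$, $y=y_{k+1}$ and $v=y_{k-1}$. Suppose that at time $M$ all three are at most $\delta$, that $x\le v\le2x$, and that $\Delta\equiv\log(x^M/y^M)$ is large. Let $M'$ be the first later time with $y\ge x/2$, and put $U^N=\sum_{M\le l<N}x^l$. The constants below do not depend on $\Delta$.

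As long as $y<x/2$ and $v\le2x$, one step increases $\log(x/v)$ by
$$(1-2\alpha)x+\alpha v-(1-\alpha)y+O(\delta x)\ge x/3,$$
and it increases $\log(y/x)$ by
$$\alpha x+(1-2\alpha)y-(1-\alpha)v+O(\delta x)\ge\alpha x/2-v.$$
The first inequality shows inductively that $v^N\le2x^Ne^{-U^N/3}$ up to time $M'$. So $\sum_{M\le N<M'}v^N=O(1)$ by (7).

One step cannot halve $x$, so $y\le x$ up to and including time $M'$. The second inequality therefore gives
$$y^l/x^l\le Ce^{-\alpha(U^N-U^l)/2},\qquad M\le l\le N\le M'.$$
With $l=M$, this bounds $U^N$, so $M'$ is finite by (22). With $N=M'$, comparison with an integral gives $\sum_{M\le l<M'}y^l=O(1)$.

The squares of the variables have bounded sum by (22). Put $U=U^{M'}$. Between $M$ and $M'$, the logarithms of $x,y,v$ thus decrease by
$$\alpha U+O(1),\qquad O(1),\qquad(1-\alpha)U+O(1),$$
respectively. At time $M'$ we have $y\le x\le2y$. It follows that
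$$\Delta=\alpha U+O(1),\qquad\Delta'\equiv\log(y^{M'}/v^{M'})=(1-2\alpha)U+O(1)=48\Delta+O(1).$$
So the hypotheses hold again at $M'$, with $k+1$ in place of $k$ and $\Delta'\ge2\Delta$.

Start at $M_0=0$ from $y_0^0=y_{-1}^0=\delta$ and $y_1^0=\delta e^{-\Delta_0}$, with $\Delta_0$ large. We obtain times $M_k$ and numbers $\Delta_k\to\infty$ with $\Delta_{k+1}/\Delta_k\to48$. By (22), $y_k^{M_k}\asymp1/M_k$, and we showed $y_{k+1}^{M_k}\asymp y_{k+1}^{M_{k+1}}$. Hence $\log(M_{k+1}/M_k)=\Delta_k+O(1)$, which gives the last assertion. ∎

Fix these initial values, and define two kinds of intervals.

- For $k\equiv0\pmod3$, we call $[M_k^4,M_k^6]$ a *0-window*. Here $z_4^{M_k}=M_k^{-48+o(1)}$.
- For $k\equiv1\pmod3$, we call $[M_k^{2/3},M_k]$ a *1-window*. Here $z_4^{M_k}\asymp1/M_k$.

Every window has the form $[Y,Y^{3/2}]$. For consecutive windows of the same kind, the ratio of the values of $\log Y$ tends to $48^3$.

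### 5.3 Placing the handovers of the block $\{1,2,3\}$

Take $z_1^0=s\in(0,\delta^2]$ and $z_2^0=z_3^0=\delta$. Then $N_0=0$ is a handover to $0$, and $T_0=1/\delta$.

For $n\ge1$, let $f_n(t)$ be the polyline through the values $z_{n-1}^N-z_n^N$, with indices modulo $3$. Let $t_n(s)$ be its first zero after $N_{n-1}$, so that $N_n=\lceil t_n\rceil$. By (15), (17) and (18), as $t_n\to\infty$, uniformly in $n\ge1$ and $s$,
$$T_n=t_n^{1+o(1)},\qquad T_{n-1}=t_n^{o(1)},\qquad\log t_{n+1}=t_n^{1+o(1)}.\tag{23}$$

**Lemma 10.** *Each $t_n(s)$ is continuous in $s$.*

**Proof:** The polyline $f_n$ depends continuously on $s$. It is positive on $[N_{n-1},t_n)$. It is negative on $(t_n,N_n+1]$, because (12) gives $v^1<x^1$ after each handover.

Assume that $t_{n-1}$ is continuous, with $t_0=0$. For $s'$ near $s$, the integer $N_{n-1}(s')$ is $N_{n-1}(s)$ or $N_{n-1}(s)+1$, and both are less than $t_n(s)$. The change of sign then shows that $t_n(s')\to t_n(s)$ as $s'\to s$. ∎

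Let $\Omega$ be the compact space of sequences $\omega=(\omega_1,\omega_2,\dots)$ with $\omega_n\in\{0,1\}$.

**Lemma 11.** *There is a continuous map $s:\Omega\to(0,\delta^2]$ such that $t_n(s(\omega))$ lies in an $\omega_n$-window for every $n\ge1$.*

**Proof:** If the image of an interval under a continuous function contains a compact interval $I$, then some compact subinterval is mapped exactly onto $I$. Using this, we construct nested compact intervals $J_{\omega_1\cdots\omega_n}$ that $t_n$ maps onto an $\omega_n$-window.

Since $t_1(s)\to\infty$ as $s\to0$, we can choose $J_0$ and $J_1$, with their windows as far out as we wish.

Suppose $t_n(J)=[Y,Y^{3/2}]$ with $Y$ large. By (23) and Lemma 10,
$$t_{n+1}(J)\supset\left[\exp(Y^{1.1}),\ \exp(Y^{1.4})\right].$$
The logarithms of these endpoints have ratio $Y^{0.3}$. So this interval contains two disjoint windows of each kind, all farther out than $Y$. For the required kind, take subintervals of $J$ mapped onto the two windows, and keep the shorter one. Its length is at most half that of $J$.

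Let $s(\omega)$ be the unique point of $\bigcap_nJ_{\omega_1\cdots\omega_n}$. The bound on the lengths gives continuity. ∎

### 5.4 The remaining variables

Fix any positive initial values for $z_i$ with $i\ge7$, $i\ne9$, and take $z_1^0=s(\omega)$.

**Lemma 12.** *If $\omega_n=1$ for all large $n$, then $\sum_Nz_7^N=\infty$. If $\omega_n=0$ for all large $n$, then $\sum_Nz_7^N<\infty$.*

**Proof:** The variables $z_1,\dots,z_7$ tend to zero, and $4W_7=W_1+W_2+W_4+u_7$. Put $\Pi^N=z_1^Nz_2^Nz_4^N$. By (6),
$$\log(1/z_7^N)=\left(\tfrac14+o(1)\right)\left(\log(1/\Pi^N)+u_7^N\right).\tag{24}$$

Suppose $\omega$ ends in ones. Take a large $n\equiv2\pmod3$, and put $N=N_n$. Then $z_2^N=1/T_n\ge1/N$ by (18), and $z_1^N\ge1/(2N)$. Since $t_n$ lies in a 1-window $[M_k^{2/3},M_k]$, we have $N\le M_k\le N^{3/2}$. So $z_4^N\ge cN^{-3/2}$ and $\Pi^N\ge cN^{-7/2}$. If $u_7$ were bounded, (24) would give $z_7^N\ge N^{-7/8-o(1)}$ at these times. This contradicts $Nz_7^N\le u_7^N$.

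Suppose $\omega$ ends in zeros. Given a large $N$, choose $m$ with $t_m^2\le N\le t_{m+1}^2$. By (18) and (23),
$$\min(N-N_m,\,T_{m+1})/T_m\ge N^{1/2-o(1)}.$$
If $m\not\equiv1\pmod3$, Lemma 5(d) applies to $z_1$ or $z_2$ and gives $\Pi^N\le\exp(-N^{1/3})$.

If $m\equiv1\pmod3$, put $t=t_{m+1}$, which lies in a 0-window $[M_k^4,M_k^6]$. Lemma 5(a) gives $z_2^N\le C/T_{m+1}=t^{-1+o(1)}$. There are two cases.

- If $N\le M_k$, then $t\ge N^4$ and $z_4^N\le100/N$. So $\Pi^N\le N^{-5+o(1)}$.
- If $N>M_k$, then $z_4^N\le M_k^{-48+o(1)}\le t^{-8+o(1)}$. So $\Pi^N\le t^{-9+o(1)}\le N^{-9/2+o(1)}$.

In all cases (24) gives $z_7^N\le N^{-9/8+o(1)}$, which is summable. ∎

**Lemma 13.** *If $h\ge9$, let $z_9^0$ be sufficiently small, independently of $\omega$. Then $\overline Z^N\to0$ if and only if $\sum_Nz_7^N=\infty$.*

**Proof:** For $h=8$ this follows from (5). Let $h\ge9$. Lemma 1 gives $z_7^N\le8/N$, so $u_7^N\le9+8\log(N+1)$. As long as $u_9^N\le1$, (5) yields
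$$z_8^N\ge z_8^0\exp(-u_7^N/16-2)\ge c(N+1)^{-1/2},\qquad z_9^N\le z_9^0e^{-c\sqrt N},$$
with constants independent of $\omega$ and $z_9^0$. Choose $z_9^0$ so that $z_9^0\sum_Ne^{-c\sqrt N}\le1$. By induction, $u_9^N\le1$ for all $N$. Thus $W_8=u_7/32+O(1)$, and every variable other than $z_8$ tends to zero. The assertion follows from (5). ∎

The last step uses Baire's theorem.

**Theorem A** ([8], Chapter 9). *In a nonempty complete metric space, a countable intersection of dense open sets is dense.*

**Proof of Theorem 3:** For each $N$, the function $\overline Z^N(\omega)$ is continuous on $\Omega$. Put $\ell(\omega)=\inf_N\overline Z^N(\omega)=\lim_N\overline Z^N(\omega)$. By Lemmas 12 and 13, both $\{\ell=0\}$ and $\{\ell>0\}$ are dense.

(a) For $k\ge1$, the sets
$$\{\ell<1/k\},\qquad\{\omega:\overline Z^N(\omega)>k\varepsilon_N\text{ for some }N\ge k\}$$
are open. They contain $\{\ell=0\}$ and $\{\ell>0\}$ respectively, so they are dense. By Theorem A, some $\omega$ belongs to all of them.

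(b) Call a pair $(\omega,\omega')$ *admissible* if $\ell(\omega)>0$, $\ell(\omega')>0$, and
$$\max\left(\overline Z^N(\omega),\overline Z^N(\omega')\right)>\varepsilon_N\quad\text{for all }N\ge N_*.\tag{25}$$
Fix $N_*$ so large that an admissible pair exists. Let $\mathcal K\subset\Omega^2$ be the closure of the set of admissible pairs. On $\mathcal K$, (25) holds with $\ge$.

For an admissible pair, $\varepsilon_N<\ell(\omega)$ for all but finitely many $N$. So (25) persists when $\omega'$ alone moves in a small neighborhood. Every such neighborhood meets the open set $\{\ell<1/k\}$, and therefore contains a point with $0<\ell<1/k$. Hence $\{\ell(\omega')<1/k\}$ is open and dense in $\mathcal K$. By symmetry, so is $\{\ell(\omega)<1/k\}$. Theorem A gives a pair in $\mathcal K$ with $\ell(\omega)=\ell(\omega')=0$. ∎

The proof applies to every formula (4), and the initial values can be taken arbitrarily small.

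## 6 Examples

### 6.1 A matrix with four variables

**Example 1.** Theorem 1 does not extend to $h=4$. For $0<\epsilon<1/2$, consider (2) with
$$Q=\begin{pmatrix}1/2&0&1/2&0\\1/2&1/2&0&0\\1&0&0&0\\0&\epsilon&1-\epsilon&0\end{pmatrix},\qquad z_3^0<z_1^0.$$
The ratio $z_3/z_1$ decreases, so $w_3-w_1\ge cz_1$ and $z_3\le z_1e^{-cu_1}$. Hence $u_3$ is bounded by (7). Lemma 1 gives $z_2=O(1/N)$, and, applied to the block $\{1,3\}$, it gives $z_1\asymp1/N$.

The squares of all the $w_i$ are therefore summable, so $z_i\asymp e^{-W_i}$. In particular $z_2e^{u_2/2}\asymp z_1$, and summation gives $e^{u_2/2}\asymp\log N$. Thus
$$\overline Z^N\asymp z_4^N\asymp(\log N)^{-2\epsilon}.$$

### 6.2 Interference channels

Let $Q$ be a stochastic matrix with zero diagonal. Consider $h$ independent users. User $i$ sends a pair of bits $(X_i,B_i)$. Receiver $i$ observes $X_i$ through a binary symmetric channel with crossover probability
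$$\frac14+\frac18B_i\sum_jq_{ij}B_j.$$
At each time, every user averages this channel over the current input distributions of the others, and performs one step of (1) on the resulting $4\times2$ matrix.

Start with $X_i$ uniform and independent of $B_i$. The iteration preserves this property, and all outputs are uniform. Put $\pi_i=\Pr(B_i=1)$, $\kappa=(\log3)/8$ and $z_i=\kappa\pi_i$. With $H$ the binary entropy in nats, define
$$g(w)=H\left(\frac14+\frac w{\log3}\right)-H\left(\frac14\right)=w+O(w^2).$$
The divergence of a symbol with $B_i=1$ is smaller by $g(w_i)$ than that of a symbol with $B_i=0$. So (1) replaces $\pi_i$ by $\pi_i/\{\pi_i+(1-\pi_i)e^{g(w_i)}\}$. This is exactly (4) with
$$\theta(z,w)=\frac1w\log\left\{\frac z\kappa+\left(1-\frac z\kappa\right)e^{g(w)}\right\}.$$
This function is analytic near the origin, with $\theta(0,0)=1$. It satisfies our hypotheses on a small square, and we extend it beyond that square by truncating its arguments. Orbits with small initial values never leave the square.

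Let $\lambda^*$ be the uniform distribution on the two symbols with $B_i=0$. The Euclidean distance from the distribution of user $i$ to $\lambda^*$ is $\pi_i=z_i/\kappa$. When all users take $\lambda^*$, each achieves the capacity of its averaged channel, and the other two symbols are of type-II. This channel has rank $2$, so it lies outside the rank assumption of [7].

**Example 2.** Take three users and the cyclic matrix, and start at a handover. By Lemma 7, all three distributions converge to $\lambda^*$, and
$$0<\limsup_{N\to\infty}\Lambda(N)\max_i\pi_i^N<\infty.$$

**Example 3.** A positive diagonal entry $q_{ii}$ can be realized by adding a copy $i'$ of user $i$. In the term with coefficient $q_{ii}$, user $i$ sees $B_{i'}$ and user $i'$ sees $B_i$. If the two start from the same distribution, they agree at all times.

The $8\times8$ matrix of Section 5.1 has four positive diagonal entries, so it gives one fixed channel with twelve users. For every positive sequence $\varepsilon_N\to0$, this channel has initial distributions of full support from which all users converge to $\lambda^*$, with an error that is not $O(\varepsilon_N)$.

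## 7 Conclusion and future issues

We studied the orbits of (2) that converge to zero when no condition is placed on the diagonal of $Q$. With three variables, the optimal bound is $O(1/\Lambda(N))$, and only the cyclic matrices attain it. With eight or more variables, no bound exists. Both behaviors occur for simultaneous Arimoto-Blahut iterations on interference channels.

The least number of variables for which no common bound exists is therefore between $4$ and $8$. Its exact value remains open. The slow orbits in Theorem 3 start from specially chosen points, and we do not know whether a common bound holds for almost every initial vector whose orbit tends to zero.
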